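\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ms}[1]{\|#1\|_{\mathrm{ms}}}

\begin{document}

\title{\bf Optimal Rates for the Kendall's Tau Matrix in High Dimensional Elliptical Sliced Inverse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elliptical sliced inverse regression (ESIR) is built on the multivariate Kendall's tau matrix of the inverse regression curve $\E(X|Y)$. We determine the minimax rate for estimating this matrix in spectral norm. For regular curves without self-intersections, of H\"older smoothness $\alpha\in(1,2]$, the rate for $p\le n$ is
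\[
\sqrt{p/n}+n^{-\rho(\alpha)},\qquad \rho(\alpha)=\min_{j=1,2,\dots}\frac{1+j(\alpha-1)}{2\alpha+1-1/j},
\]
with no logarithmic factor. In fixed dimension, root-$n$ estimation is thus possible exactly when $\alpha\ge5/4$. The upper bound allows unbounded curves and covariates without a mean, and the lower bound holds for normal covariates. We also show that the rate originally stated for ESIR is incorrect. Even for a parabolic curve, the ESIR matrix cannot converge faster than $(p/n)^{1/3}$ when $p\ge3$, whatever the number of slices. Our estimator is strictly faster for every $\alpha>1$ and every $p=o(n)$.
\end{abstract}

\begin{quote}
\noindent{\sl Keywords}: Multivariate Kendall's tau; Sliced inverse regression; Elliptical distribution; Minimax rate; Bias correction.

\noindent{\sl MSC2020 subject classifications}: Primary 62H12; secondary 62G20, 62C20
\end{quote}

\section{Introduction}

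Consider a response $Y\in\R$ and covariates $X\in\R^p$ such that
\begin{equation}\label{model}
Y\perp\!\!\!\perp X\mid B^\top X
\end{equation}
for some $p\times K$ matrix $B$. The smallest column space with this property is the central subspace. Sliced inverse regression (SIR; Li, 1991) estimates it through the curve $m(y)=\E(X|Y=y)$. Hsing and Carroll (1992) studied SIR for fixed $p$, and Zhu, Miao and Peng (2006) for slowly growing $p$. Lin, Zhao and Liu (2018) showed that it is consistent exactly when $p=o(n)$. Minimax rates for the subspace were obtained by Tan, Shi and Yu (2020), Lin et al.\ (2021) and Huang, Tian and Lin (2023), for light-tailed covariates. For heavy-tailed elliptical covariates, Wang, Ni and Tsai (2008) proposed contour projection.

Zhang, Chen and Zhou (2018), hereafter ZCZ, followed the approach of Han and Liu (2018) to principal components. They replaced the covariance matrix of $m(Y)$ by its multivariate Kendall's tau matrix $M$. Their method, ESIR, estimates $M$ by the Kendall's tau matrix $\widehat M_H$ of $H$ slice means. Their main result (Theorem 2) states that
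\begin{equation}\label{zcz}
\|\widehat M_H-M\|=O_p\Big(\sqrt{r^*\log p/n}+H^{-\vartheta}+\sqrt{H/(pn)}\Big),\qquad r^*=1/\|M\|,
\end{equation}
under a moment condition, an eigenvalue condition and $\vartheta$-stability of the curve. All our references to ZCZ concern the 2018 arXiv version; we have not compared it with the later journal version. For fixed $p$, no choice of $H$ makes (\ref{zcz}) of order $n^{-1/2}$. We know of no earlier lower bound or root-$n$ estimator for $M$.

This paper replaces (\ref{zcz}) by a sharp result. We first show that (\ref{zcz}) fails, give a valid bound in its place, and prove that $\widehat M_H$ cannot beat $(p/n)^{1/3}$. We then construct an estimator with error $\sqrt{p/n}+n^{-\rho(\alpha)}$, where $1/3<\rho(\alpha)\le1/2$, and prove that no estimator does better. For $\alpha\ge5/4$ the rate is simply $\sqrt{p/n}$. We need no unconditional moment of $X$, but we replace stability by smoothness and separation conditions on the curve. Some change of this kind is unavoidable: under the conditions of ZCZ alone, no estimator is uniformly consistent (Section \ref{flat}).

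Several of our tools come from the theory of functional estimation. Unbiased estimation of a Taylor polynomial around a pilot is treated by Nemirovski (2000), and recently by Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). Our use of independent subsamples is that of Koltchinskii and Li. Discarding selected combinations of resolution levels is an idea of Kerkyacharian and Picard (1996) and Robins et al.\ (2008). The lower bound uses priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). What is particular to $M$ is that it averages the directions of all chords of the curve, and short chords are very sensitive to noise. This places its threshold $5/4$ between the thresholds $1/4$ and $9/4$ of Birg\'e and Massart (1995) for integral functionals of a density and of its first derivative.

Section 2 fixes notation. Section 3 analyses ESIR and defines the new estimator. The minimax theorems are in Section 4, followed by examples in Section 5 and a discussion in Section 6. Section 7 contains the proofs.

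\section{Background}

\subsection{Elliptical distribution and the inverse regression curve}

An elliptical vector has the form $X=\mu+\xi\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere and independent of $\xi\ge0$. Under (\ref{model}), the curve $m(y)-\mu$ then lies in $\Sigma\,\mathrm{col}(B)$ (Li, 1991). Our upper bounds use ellipticity only through this low dimensionality.

We observe $n$ independent copies of $(X,Y)$, where $Y$ has a continuous distribution function $F$. Conditional moments refer to the regular conditional law of $X$ given $Y$, so they can exist when $\E\|X\|=\infty$. The curve is \emph{$\vartheta$-stable} (Lin, Zhao and Liu, 2018) if there are constants $0<\gamma_1<1<\gamma_2$ and $\gamma_3$ such that
\[
\frac1H\sum_{r=1}^H\var\{v^\top m(Y)\mid Y\in A_r\}\le\gamma_3H^{-\vartheta}\var\{v^\top m(Y)\}
\]
for all $v$ and all partitions into intervals $A_1,\dots,A_H$ with probabilities in $[\gamma_1/H,\gamma_2/H]$.

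To treat the tails of the curve, we put the response on a logistic scale. Let $\Lambda(s)=e^s/(1+e^s)$ and
\[
T=\Lambda^{-1}(F(Y)),\qquad f(s)=\E(X|T=s),\qquad \sigma^2(s)=\|\cov(X|T=s)\|.
\]
Here $\|\cdot\|$ is the Euclidean or operator norm. The function $F$ is unknown, and our estimator uses the responses only through their ranks.

\subsection{Multivariate Kendall's tau}

Let $k(x)=xx^\top/\|x\|^2$ and $k(0)=0$. With $\widetilde Y$ an independent copy of $Y$, the target is
\[
M=\E\,k\big(m(Y)-m(\widetilde Y)\big)=\iint k\big(f(s)-f(t)\big)\Lambda'(s)\Lambda'(t)\,ds\,dt .
\]
ZCZ denote it by $\mathbf M_{\E(\mathbf X|Y)}$. The kernel satisfies $k(cx)=k(x)$ for $c\ne0$, and $\|k^{(j)}(x)\|\le C_j\|x\|^{-j}$ in every dimension. For $x\neq0$ and all $e$,
\begin{equation}\label{kernel}
\|k(x+e)-k(x)\|\le\min\Big\{1,\frac{\|e\|}{\|x\|}\Big\},\qquad
\|k(x+e)-k(x)-k'(x)e\|\le C\frac{\|e\|^2}{\|x\|^2}.
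\end{equation}
The first left-hand side is the sine of the angle between $x$ and $x+e$. The second bound is Taylor's formula if $\|e\|\le\|x\|/2$, and follows from the first otherwise.

\section{Estimating the Kendall's tau matrix of the curve}

\subsection{Elliptical sliced inverse regression}

Let $n=Hl$ with $H\ge2$. Sort the sample by $Y$, and let $\hat m_r$ be the mean of the covariates in the $r$th block of $l$ observations. The matrix in (\ref{zcz}) is
\[
\widehat M_H=\frac1{H(H-1)}\sum_{r\ne r'}k(\hat m_r-\hat m_{r'}).
\]
As in the theorem of ZCZ, the covariates are not standardized.

\begin{theorem}\label{t1}
(i) Suppose that $\|\cov X\|\le L$, that $\cov m(Y)$ has rank at most $L$, and that the curve is $\vartheta$-stable. Put $\Omega(t)=P\{\|m(Y)-m(\widetilde Y)\|\le t\}$. For all $t>0$ and integers $1\le H_0\le H$,
\[
\E\|\widehat M_H-M\|\le C(L,\gamma_3)\Big\{\frac1{\sqrt n}+\frac{H_0}H+\Omega(t)+\frac{H_0^{-\vartheta/2}+\sqrt{pH/n}}t\Big\}.
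\]

(ii) There is a model with $X\sim N(0,I_p)$, $K=2$ and a $2$-stable parabolic curve, the same for all $p$, such that for all $p\ge3$, $H\ge2$ and $l\ge1$,
\[
\E\|\widehat M_H-M\|\ge c\min\Big\{1,\frac1H+\sqrt{\frac{pH}n}\Big\}\ge c\min\{1,(p/n)^{1/3}\}.
\]
Here $c>0$ is an absolute constant, and $M$ has rank two.

(iii) In the same model with $p=2$ and $n=H^5$, we have $P(\|\widehat M_H-M\|\ge cn^{-1/5})\to1$.
\end{theorem}

Suppose that $\Omega(t)\to0$ as $t\downarrow0$, uniformly along the sequence of models. Then (i) gives consistency when $H\to\infty$ and $pH=o(n)$, and (ii) shows that both requirements are needed. The model in (iii) satisfies every condition of ZCZ as printed, and there (\ref{zcz}) would give $O_p(n^{-2/5})$. So (\ref{zcz}) is false as stated.

\subsection{A bias-corrected estimator}\label{alg}

Fix $\alpha\in(1,2]$ and put $\beta=\alpha-1$, $J=\lceil10/\beta\rceil$ and $n_0=\lfloor n/(J+2)\rfloor$. Let $\phi$ be a smooth even probability density supported in $[-1,1]$, and let $\phi_h=h^{-1}\phi(\cdot/h)$. For a function $g$ on $\R$, write $g_h=g*\phi_h$ and
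\[
Dg(s,t)=\frac{g(s)-g(t)}{\langle s-t\rangle}\quad(s\ne t),\qquad \langle x\rangle=\max\{-1,\min(x,1)\}.
\]
Thus $k(f(s)-f(t))=k(Df(s,t))$. The estimator $\widetilde M$ is zero if $n_0=0$, and is otherwise computed as follows.

\medskip
1. Take $J+2$ disjoint subsamples of size $n_0$. In each, let $X_{(i)}$ be the covariate vector paired with the $i$th smallest response, and form the \emph{concomitant process} $Z(s)=X_{(\lceil n_0\Lambda(s)\rceil)}$.

\medskip
2. From the first process compute $\widehat\Gamma=\int_{-A}^AZ_{h^\circ}'(s)Z_{h^\circ}'(s)^\top ds$. Let $\widehat P$ project onto the eigenvectors with eigenvalues above $c^\circ\|\widehat\Gamma\|$. The constants $A,h^\circ,c^\circ$ are given by Lemma \ref{l2}. Multiply the other processes by $\widehat P$, and call the results $Z^0,\dots,Z^J$.

\medskip
3. For each square $Q=[a,a+1]\times[b,b+1]$ with $a,b\in\mathbb Z$, put
\[
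w=e^{-\max(|a|,|b|)},\qquad \bar w=e^{-\min(|a|,|b|)},\qquad N=n_0w\bar w^2 .
\]
Let $\pi_Q=\iint_Q\Lambda'(s)\Lambda'(t)\,ds\,dt$ and $\mu_Q(s,t)=\Lambda'(s)\Lambda'(t)/\pi_Q$. If $N<2$, set $\widetilde M_Q=0$. Otherwise let $h_\ell=2^{-\ell}N^{-1/(2\alpha+1)}$ for $0\le\ell\le\ell_*$, where $h_*=h_{\ell_*}$ is the first of these numbers not exceeding $N^{-1/2}$. Define the pilot $G=DZ^0_h$ with $h=N^{-1/20}$. For $1\le r\le J$, define the increments
\[
\widehat V^r_0=DZ^r_{h_0}-G,\qquad \widehat V^r_\ell=DZ^r_{h_\ell}-DZ^r_{h_{\ell-1}}\quad(1\le\ell\le\ell_*).
\]

\medskip
4. Given $(\ell_1,\dots,\ell_j)\in\{0,\dots,\ell_*\}^j$, list the bandwidths of its nonzero entries as $h_{(1)}\le\dots\le h_{(i)}$. With $\tau(h)=(Nh^3)^{-1/2}$, put
\begin{equation}\label{bv}
\mathsf b=h_{(1)}\prod_{r=1}^ih_{(r)}^\beta,\qquad \mathsf v=N^{-1/2}\prod_{r=2}^i\tau(h_{(r)}).
\end{equation}
\emph{Keep} the index vector if $i\le1$ or $\mathsf v\le\mathsf b$. Write
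\[
\cT_j(V_1,\dots,V_j)=\frac1{j!}\iint_Qk^{(j)}(G)[V_1,\dots,V_j]\,\mu_Q
\]
and set
\[
\widetilde M_Q=\cT_0+\sum_{j=1}^J\ \sum_{(\ell_1,\dots,\ell_j)\text{ kept}}\cT_j(\widehat V^1_{\ell_1},\dots,\widehat V^j_{\ell_j}).
\]
Replace $\widetilde M_Q$ by zero if it is undefined or has norm greater than 2.

\medskip
5. Return $\widetilde M=\sum_Q\pi_Q\widetilde M_Q$.

\medskip
The number $N$ is the effective sample size on $Q$. In Step 4, $\mathsf b$ measures the bias from omitting a term and $\mathsf v$ measures the noise from including it. By homogeneity of $k$, all the estimates are unchanged when $X$ is translated or multiplied by a positive scalar.

\section{Minimax rates with a diverging number of covariates}

Define
\[
\rho_j=\frac{1+j(\alpha-1)}{2\alpha+1-1/j},\qquad \rho=\rho(\alpha)=\min_{j\ge1}\rho_j .
\]
Since $\rho_1=1/2$, $\rho_j>1/3$ and $\rho_j\to\infty$, the minimum is attained and lies in $(1/3,1/2]$.

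\begin{theorem}\label{t2}
Let $\alpha\in(1,2]$ and $L\ge1$, and suppose that:

(1) $\sigma(s)\,|\Lambda(s)-\Lambda(t)|\le L\|f(s)-f(t)\|$ for all $s,t$.

(2) Every nonzero eigenvalue of $M$ is at least $1/L$.

(3) The curve $f$ is continuously differentiable, $0<\|f'(s)\|\le L\|Df(s,t)\|$ for all $s\ne t$, and
\[
\|f'(s)-f'(t)\|\le L\|f'(s)\|\,|s-t|^{\alpha-1}\qquad\text{for }|s-t|\le1 .
\]
Then, for all $n$ and $p$,
\[
\E\|\widetilde M-M\|\le C(\alpha,L)\min\big\{1,\sqrt{p/n}+n^{-\rho(\alpha)}\big\}.
\]
\end{theorem}

Condition (1) compares the conditional spread of $X$ with the chords of the curve, and lets both grow in the tails. Condition (2) weakens the eigenvalue condition of ZCZ, which bounds \emph{all} eigenvalues of $M$ from below. As $\operatorname{tr}M=1$, their condition forces $p$ to be bounded, while ours only forces $\operatorname{rank}M\le L$. Condition (3) says that the curve does not stop or cross itself, and measures its smoothness relative to its speed. Conditions (1) and (3) hold, for instance, if $u\mapsto m(F^{-1}(u))$ is bi-Lipschitz and $C^\alpha$ on $[0,1]$ and $\sigma$ is bounded.

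Let $\mathcal P_p(\alpha,L)$ be the class of laws that satisfy (1)--(3). Let $\mathcal G_p(\alpha,L)$ be the subclass in which $X\sim N(0,I_p)$ and (\ref{model}) holds with $K=2$.

\begin{theorem}\label{t3}
There is an absolute constant $L_0$ such that, for $\alpha\in(1,2]$, $L\ge L_0$, $p\ge2$ and $n\ge1$,
\[
\inf_{\widehat M}\ \sup_{\mathcal G_p(\alpha,L)}\E\|\widehat M-M\|\ge c(\alpha)\min\big\{1,\sqrt{p/n}+n^{-\rho(\alpha)}\big\},
\]
where $c(\alpha)>0$ and the infimum is over all estimators.
\end{theorem}

The two theorems give the minimax rate over every class between $\mathcal G_p$ and $\mathcal P_p$, and in particular over the elliptical members of $\mathcal P_p$. The model of Theorem \ref{t1}(ii) belongs to all these classes. Hence $\widehat M_H$ is suboptimal for every $\alpha$ and every $H$ when $3\le p=o(n)$.

\begin{corollary}\label{c1}
Over $\mathcal P_p(\alpha,L)$ with $L\ge L_0$ and $p\ge2$, the following hold.

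(a) Uniformly consistent estimation of $M$ is possible if and only if $p=o(n)$.

(b) For $p\le n$, the minimax rate is $\sqrt{p/n}$ if $\alpha\ge5/4$ or $p\ge n^{1/3}$. For fixed $p$, the rate $n^{-1/2}$ is attainable if and only if $\alpha\ge5/4$.

(c) Let $\beta_j$ be the positive root of $2j(j+1)x^2+(3j^2+j-1)x=1$. Then $1/4=\beta_1>\beta_2>\cdots\to0$, and $\rho=\rho_j$ when $j\ge2$ and $\beta_j\le\alpha-1\le\beta_{j-1}$.
\end{corollary}

For example, $\rho=(4\alpha-2)/(4\alpha+1)$ for $1.073\le\alpha\le1.25$. As $\alpha\downarrow1$, the exponent passes through infinitely many regimes and tends to $1/3$.

\section{Examples}

\subsection{Normal covariates}\label{normal}

Let $\varphi_p$ be the $N(0,I_p)$ density and $\chi(x)=\sqrt e\,(\sin x_1,\sin x_2)^\top$. Take $m:[0,1]\to\R^2$ with $\int m=0$ and $\|m\|\le1/5$. Give $(X,Y)$ the density
\begin{equation}\label{dens}
\varphi_p(x)\{1+m(y)^\top\chi(x)\},\qquad x\in\R^p,\ y\in[0,1].
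\end{equation}
The factor in braces lies in $[1/2,3/2]$. The marginals are $N(0,I_p)$ and uniform, and (\ref{model}) holds with $K=2$. Also $\|\cov(X|Y)\|\le3/2$. Since $\E X_1\sin X_1=e^{-1/2}$, the inverse regression curve is $m$, padded with zeros.

Write $P_q$ for the law with $m(u)=(u-1/2,\,q(u))^\top/6$. Here we require $\int q=0$, $|q|\le1$, $|q'|\le2$ and $|q'(u)-q'(v)|\le2|u-v|^\beta$. We have $f=m\circ\Lambda$, $|\Lambda''|\le\Lambda'$ and
\[
\|f(s)-f(t)\|\ge|\Lambda(s)-\Lambda(t)|/6\ge c\Lambda'(s)\min(1,|s-t|).
\]
So Conditions (1) and (3) hold with an absolute constant. We use two choices of $q$:
\[
\text{Model (A1): }q(u)=\epsilon\{(u-\tfrac12)^2-\tfrac1{12}\};\qquad
\text{Model (A2): }q_0(u)=\tfrac12u^2-\tfrac16,
\]
where $\epsilon>0$ is a small absolute constant. In both, $M$ has rank two. By (\ref{kernel}), Condition (2) also holds with an absolute constant whenever $\sup|q'-q_0'|$ is small enough. This fixes $L_0$.

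\subsection{Nearly flat curves}\label{flat}

In (\ref{dens}) let $p=2$, $x=u-1/2$ and
\[
m(u)=\tfrac16\big(x_+-\tfrac18,\ x_+^2-\tfrac1{24}\big)^\top+\delta xe_i,\qquad i=1,2,
\]
with $\delta>0$ small and $e_i$ the coordinate vectors. These curves are injective and Lipschitz, and $\cov m(Y)$ is bounded below. They are therefore $2$-stable uniformly in $\delta$.

As $\delta\downarrow0$, their Kendall's tau matrices tend to $M_*+e_ie_i^\top/4$, where $M_*$ is positive definite and the second term comes from pairs in $[0,1/2]^2$. The conditions of ZCZ thus hold with fixed constants. Yet the two laws merge in total variation, while the distance between their targets tends to $1/4$. Every estimator has worst-case risk at least $1/8$ over these laws, at every sample size.

\subsection{Covariates without a mean}

Let $Y=T$ be standard logistic. Given $T=s$, let $W$ have density $\varphi_p(x)\{1+g(s)^\top\chi(x)\}$, where $g(s)=(\tanh s,\tanh^3s)^\top/8$. Since $g$ is odd, $W$ is standard normal and independent of $|T|$. Hence $X=W\cosh T$ is elliptical, and $\E\|X\|=\infty$.

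Here $f(s)=g(s)\cosh s$ is unbounded and has first coordinate $(\sinh s)/8$. It follows that $\|f'(s)\|$ and $\|Df(s,t)\|$ are at least $c\cosh s$. Moreover $\sigma(s)$, $\|f'(s)\|$ and $\|f''(s)\|$ are at most $C\cosh s$. Theorem \ref{t2} applies with $\alpha=2$ and an absolute $L$, and gives the rate $\sqrt{p/n}$.

\section{Discussion}

We have found the exact order of the risk for the matrix on which ESIR is based, and shown that slicing does not attain it. The lower bounds concern the whole matrix, as does (\ref{zcz}). Its column space alone is easier to estimate (Lemma \ref{l2}), and Theorem \ref{t1}(ii) does not assert that the leading eigenspace of $\widehat M_H$ converges slowly. Passing from $\mathrm{col}(M)$ to the central subspace requires in addition an estimate of $\Sigma$ up to scale.

Our estimator is designed to attain the rate. It uses many subsamples, and we make no claim about its numerical performance. It depends on $L$ and $\alpha$, although the single choice $\alpha=5/4$ is optimal for all smoother classes. Adaptation below $5/4$ remains open, as do sharp rates for curves that cross themselves or are not differentiable.

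\section{Proofs}

Constants $c,C$ may change from line to line. They never depend on $n$, $p$, $H$ or $Q$.

\subsection{Proof of Theorem \ref{t1}}

(i) Divide the range of $Y$ into $H_0$ intervals of equal probability, called cells. Let $\varepsilon_i=X_i-m(Y_i)$. Let $d_i$ be $m(Y_i)$ minus the mean of $m(Y)$ over the cell of $Y_i$. Since $\operatorname{tr}\cov m(Y)\le L^2$, stability gives $\E\|d_i\|^2\le CH_0^{-\vartheta}$.

Fewer than $H_0$ slices meet more than one cell; call these exceptional. If observation $i$ is in a nonexceptional slice $r$, then $\hat m_r-m(Y_i)=\bar\varepsilon_r+\bar d_r-d_i$, where bars denote slice averages. Given the responses, the $\varepsilon_i$ are independent and centered. Therefore
\[
\E\frac1H\sum_r\|\bar\varepsilon_r\|^2\le\frac{Lp}l,\qquad \frac1H\sum_r\|\bar d_r\|^2\le\frac1n\sum_i\|d_i\|^2 .
\]
View $\widehat M_H$ as an average over pairs of observations in different slices. Compare it with the U-statistic with kernel $k(m(Y_i)-m(Y_{i'}))$, whose expected Frobenius distance from $M$ is at most $Cn^{-1/2}$. The pairs within one slice or touching an exceptional slice have proportion at most $CH_0/H$. For all other pairs use $\|k(x+e)-k(x)\|\le1\{\|x\|\le t\}+\|e\|/t$. This proves (i).

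(ii) and (iii). Take Model (A1) and put $\delta=\sqrt{pH/n}$. Let $\bar m_r$ be the average of $m$ over $[(r-1)/H,r/H]$, and define $M_H$ as $\widehat M_H$ with $\bar m_r$ in place of $\hat m_r$.

The chord from $\bar m_r$ to $\bar m_{r'}$ has slope $\epsilon z$, where $z=x_r+x_{r'}$ and $x_r=(r-1/2)/H-1/2$. The $(2,2)$ entry of its kernel is $\epsilon^2z^2-\epsilon^4z^4/(1+\epsilon^2z^2)$. The average of $z^2$ over $r\ne r'$ is $1/6-(H+2)/(6H^2)$, and the corresponding integral is $1/6$. The function $z^4/(1+\epsilon^2z^2)$ is Lipschitz on $[-1,1]$ uniformly in $\epsilon\le1$, so its average is within $C/H$ of its integral. For small $\epsilon$ we conclude that
\begin{equation}\label{slicebias}
\|M_H-M\|\ge\epsilon^2/(12H).
\end{equation}

The uniform order statistics have $\E Y_{(i)}\in[(i-1)/n,i/n]$ and variance at most $1/n$. As $m$ is quadratic, $\|\E\hat m_r-\bar m_r\|\le C/n$ and $\E\|\hat m_r-\bar m_r\|^2\le C\delta^2$. Also $\|\bar m_r-\bar m_{r'}\|\asymp|r-r'|/H$. The averages of $H/|r-r'|$ and of its square are at most $C\log H$ and $CH$. Hence (\ref{kernel}) gives
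\begin{equation}\label{slicenoise}
\E\|\widehat M_H-M_H\|\le C\delta\log H,\qquad
\|\E\widehat M_H-M_H\|\le C\Big(\frac{\log H}n+\delta^2H\Big)\le C\delta^2H .
\end{equation}
The first bound and (\ref{slicebias}) prove (iii). The second bound and (\ref{slicebias}) prove (ii) when $\delta H\le c_0$, for a small absolute constant $c_0$.

Now let $\delta H>c_0$ and $p\ge3$. The pairs with $|r-r'|\le\delta H/c_0$ have proportion at least $c\min(1,\delta)$. For such a pair, the first two coordinates of $\hat m_r-\hat m_{r'}$ have expected squared norm at most $C\delta^2$. The remaining coordinates are independent of these and have law $N(0,2l^{-1}I_{p-2})$. Their squared norm is at least $c\delta^2$ with probability at least $1/2$.

Thus the last $p-2$ diagonal entries of $\widehat M_H$ have expected sum at least $c\min(1,\delta)$. Both $\widehat M_H$ and $M$ have trace one, and $M$ is supported on the first two coordinates. So this sum is at most $2\|\widehat M_H-M\|$. Since $\delta>c_0/H$, the first inequality in (ii) follows. The second holds because $H^{-1}\delta^2=p/n$. \qed

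\subsection{Lemmas}

Write $Q=I\times I'$. Let $S$ and $S^+$ be the closed neighborhoods of $I\cup I'$ of radii 1 and 2. Put $R=\inf_Q\|Df\|$.

\begin{lemma}\label{l1}
Assume Conditions (1) and (3), and let $N\ge1$. Then $R>0$ and $\|f'\|\le CR$ on $S^+$. Outside an event of probability at most $C/N$, a concomitant process $Z$ agrees on $S$ with a process $Z^*$, built from the same subsample, such that
\begin{equation}\label{wn}
\sup_S\|\E Z^*-f\|\le CRN^{-\alpha/2},\qquad
\var\int_Sg^\top Z^*\le\frac{CR^2}N\int_S\|g\|^2
\end{equation}
for every deterministic $g\in L^2(S;\R^p)$.
\end{lemma}

\begin{proof}
By Condition (3), $\|f'(t)\|\le(1+L)\|f'(s)\|$ for $|s-t|\le1$. The same condition gives $LR\ge\max(\inf_I\|f'\|,\inf_{I'}\|f'\|)$. This proves the first two claims.

Some $(s,t)\in Q$ has $\|f(s)-f(t)\|\le2R$, so $f(S^+)$ has diameter at most $CR$. One of $I,I'$ has logistic probability at least $c\bar w$. For every $s$, one of its endpoints $t$ therefore has $|\Lambda(s)-\Lambda(t)|\ge c\bar w/2$. Condition (1) now gives $\sigma\le CR/\bar w$ on $S^+$.

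Replace $X_i$ by $f(a)$ whenever $T_i\notin S^+$. Let $Z^*$ be the resulting concomitant process and $f^*$ the resulting curve. For $s\in S$ and all $t\in\R$,
\begin{equation}\label{star}
\|f^*(t)-f(s)\|\le CR|t-s|,\qquad \|f^*(t)-f(s)-f'(s)(t-s)\|\le CR|t-s|^\alpha .
\end{equation}
These follow from Condition (3) if $|t-s|\le1$, and from the bounds on $f'$ and the diameter otherwise.

Let $i=\lceil n_0\Lambda(s)\rceil$ and $T(s)=T_{(i)}$. Then $T(s)$ is distributed as $\log\Gamma_i-\log\Gamma'_{n_0+1-i}$, for independent gamma variables with the indicated shapes. We have $|\E\log\Gamma_i-\log i|\le1/i$ and $\var\log\Gamma_i\le2/i$. On $S$, each of $\Lambda$, $1-\Lambda$ and $\Lambda'$ is at least $cw$. It follows that
\begin{equation}\label{order}
|\E T(s)-s|+\E\{T(s)-s\}^2\le C/(n_0w)\le C/N,\qquad s\in S .
\end{equation}
By monotonicity, $Z=Z^*$ on $S$ if $|T(s)-s|\le1$ at $s=a-1,a+2,b-1,b+2$. By Chebyshev's inequality this fails with probability at most $C/N$. Since $\alpha\le2$, (\ref{star}) and (\ref{order}) give the first bound in (\ref{wn}).

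For the variance, condition on the responses. The conditional mean is $\int_Sg(s)^\top f^*(T(s))\,ds$. Its variance is at most $CR^2N^{-1}\int_S\|g\|^2$, by the Cauchy--Schwarz inequality, (\ref{star}) and (\ref{order}). The concomitants are conditionally independent, and each set $S_i=\{s\in S:\lceil n_0\Lambda(s)\rceil=i\}$ has measure at most $C/(n_0w)$. So the conditional variance is at most
\[
\frac{CR^2}{\bar w^2}\sum_i\Big\|\int_{S_i}g\Big\|^2\le\frac{CR^2}{n_0w\bar w^2}\int_S\|g\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{l2}
Assume Conditions (1)--(3), and let $P_M$ project onto $\mathrm{col}(M)$. There are $A,h^\circ,c^\circ$, depending only on $(\alpha,L)$, such that $\E\|\widehat P-P_M\|\le C\sqrt{p/n}$.
\end{lemma}

\begin{proof}
We may assume that $n$ is large and, by scaling, that $\|f'(0)\|=1$. Almost every chord of $f$ lies in $\mathrm{col}(M)$. By continuity all chords do, and so does $f'$.

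Choose an integer $A$ with $P(|T|>A)\le1/(4L)$. On $[-A,A]$, Condition (3) gives $\|f'\|\asymp1$ and $\|f(s)-f(t)\|\ge c|s-t|$. Let $v\in\mathrm{col}(M)$ be a unit vector. By Condition (2), some $s,t\in[-A,A]$ satisfy $v^\top k(f(s)-f(t))v\ge1/(2L)$. By the mean value theorem, $|v^\top f'|\ge c$ at some point between them. H\"older continuity then gives $\int_{-A}^A(v^\top f')^2\ge c$.

On $[-A,A]$ we have $\|f_h'-f'\|\le Ch^\beta$. So for a small constant $h^\circ\le1$, the matrix $\Gamma=\int_{-A}^Af'_{h^\circ}(f'_{h^\circ})^\top$ has column space $\mathrm{col}(M)$. Its nonzero eigenvalues lie in an interval $[c_1,C_1]$ determined by $(\alpha,L)$. Put $c^\circ=c_1/(4C_1)$.

Let $d^2=\int_{-A}^A\|Z'_{h^\circ}-f'_{h^\circ}\|^2$. Apply Lemma \ref{l1} to the diagonal squares in $[-A,A]^2$, for which $N\asymp n$ and $R\le C$. Summing the variance bound over the $p$ coordinates gives an event $\mathcal E$ with $P(\mathcal E^c)\le C/n$ and $\E d^21_{\mathcal E}\le Cp/n$.

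Also $\|\widehat\Gamma-\Gamma\|\le C(d+d^2)$. If $d$ is below a small constant, the threshold selects exactly $\operatorname{rank}M$ eigenvectors, and the Davis--Kahan theorem gives $\|\widehat P-P_M\|\le Cd$. For larger $d$ this bound is trivial. Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{l3}
Let $i\ge2$, and define $\mathsf b,\mathsf v$ by (\ref{bv}) with $h_{(r)}=2^{-\ell_r}h_0$. Then
\[
\sum_{\ell_1\ge\dots\ge\ell_i\ge1}(1+\ell_1-\ell_2)\min(\mathsf b,\mathsf v)\le C(i,\alpha)N^{-\rho_i}.
\]
\end{lemma}

\begin{proof}
Put $g_r=\ell_r-\ell_{r+1}\ge0$, with $\ell_{i+1}=0$. Let $A_r=1+r\beta$ and $B_r=3(r-1)/2$. Since $\tau(h_0)=h_0^\beta$ and $N^{-1/2}=h_0^{3/2+\beta}$,
\[
\mathsf b=h_0^{A_i}\,2^{-\sum_rA_rg_r},\qquad \mathsf v=h_0^{A_i+1/2}\,2^{\sum_rB_rg_r}.
\]
Take $\theta=B_i/(A_i+B_i)\in(0,1)$ and $c_r=\theta A_r-(1-\theta)B_r$. Then $c_i=0$. Since $B_r/A_r$ is strictly increasing, $c_r>0$ for $r<i$. Moreover $2(A_i+B_i)=i(2\alpha+1)-1$, so that $A_i+(1-\theta)/2=(2\alpha+1)\rho_i$. Factoring out $\mathsf b^\theta\mathsf v^{1-\theta}$ gives
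\[
\min(\mathsf b,\mathsf v)=N^{-\rho_i}\,2^{-\sum_{r<i}c_rg_r}\min\{(\mathsf b/\mathsf v)^{1-\theta},(\mathsf v/\mathsf b)^\theta\}.
\]
The ratio $\mathsf b/\mathsf v$ is geometric in $g_i$. The last factor therefore has a sum over $g_i$ that is bounded uniformly in the other $g_r$. The remaining sums converge, also with the weight $1+g_1$.
\end{proof}

\begin{lemma}\label{l4}
Let $Z^0,\dots,Z^J$ be independent concomitant processes from a law in dimension at most $L$ that satisfies Conditions (1) and (3). Put $M_Q=\iint_Qk(Df)\mu_Q$. Then $\E\|\widetilde M_Q-M_Q\|\le CN^{-\rho}$.
\end{lemma}

\begin{proof}
The error is at most 3, so we may assume that $N$ is large. By scaling, take $R=1$. The estimate uses the processes only on $S$. At a cost $C/N$ we may thus replace them by their versions from Lemma \ref{l1}, and we drop the stars. Since $\|M_Q\|\le1$, replacing a matrix of norm greater than 2 by zero cannot increase its error. It suffices to analyse the sum in Step 4.

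Write $\bar f=\E Z^r$, and let $\zeta$ stand for any of the processes $Z^r-\bar f$. Put $\ms{W}=(\E\|W\|^2)^{1/2}$. The weight $\mu_Q$ is bounded and Lipschitz on $Q$ uniformly in $Q$, because $|\Lambda''|\le\Lambda'$.

\emph{Step 1: basic bounds.} For $0<h\le1$ let $\omega_h(s,t)=\min\{1,h/|\langle s-t\rangle|\}$, so that $\omega_1=1$. For every $s$, integration over any unit interval gives
\begin{equation}\label{om}
\int\omega_h(s,t)\,\omega_{h'}(s,t)\,dt\le Ch\{1+\log_+(h'/h)\}.
\end{equation}
If $\|g\|\le\lambda h$ and $\|g'\|\le\lambda$ on $I\cup I'$, then $\|Dg\|\le2\lambda\omega_h$ on $Q$. To see this, integrate $g'$ when $|s-t|<h$, and use the bound on $g$ otherwise. The same statement holds for $\ms{\cdot}$.

Let $N^{-1/2}/2\le h\le1$. By (\ref{wn}) and the symmetry of $\phi$, on $I\cup I'$ we have
\[
\|\bar f_h-f\|\le Ch^\alpha,\qquad \|\bar f'_h-f'\|\le Ch^\beta,\qquad \E\|\zeta_h^{(d)}\|^2\le C/(Nh^{2d+1})\quad(d=0,1,2).
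\]
Consequently, on $Q$,
\begin{equation}\label{basic}
\|D\bar f_h-Df\|\le Ch^\beta\omega_h,\qquad \ms{D\zeta_h}\le C\tau(h)\omega_h .
\end{equation}

Next let $W(s,t)$ be a random field of linear maps, independent of $\zeta$, with $\ms{W(s,t)}\le\lambda\omega_{h'}(s,t)$. We claim that
\begin{equation}\label{gain}
\Big\|\iint_QW\,D\zeta_h\Big\|_{\mathrm{ms}}\le C\lambda N^{-1/2}\{1+\log_+(h'/h)\}.
\end{equation}
The integral equals $\int_Sg(x)\zeta(x)\,dx$, where $g(x)=\iint_QW\,D[\phi_h(\cdot-x)]$. The last kernel is bounded by $Ch^{-2}\omega_h$, and it vanishes unless $s$ or $t$ is within $h$ of $x$. Minkowski's inequality and (\ref{om}) give $\ms{g(x)}\le C\lambda\{1+\log_+(h'/h)\}$. Applying (\ref{wn}) entrywise, conditionally on $W$, proves (\ref{gain}).

\emph{Step 2: the pilot and the expansion.} On a unit interval, $\sup\|g\|^2\le2\int(\|g\|^2+\|g'\|^2)$. For $h=N^{-1/20}$ this yields $\E\sup_Q\|D\zeta_h\|^2\le C/(Nh^5)=CN^{-3/4}$. Thus $\sup_Q\|D\zeta_h\|\le N^{-1/8}$ outside an event of probability $CN^{-1/2}$. Off that event,
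\[
\sup_Q\|G-Df\|\le C\eta,\qquad \eta=N^{-\beta/20}.
\]
The exceptional event contributes at most $CN^{-1/2}$ to the risk. From now on we condition on a pilot that satisfies this bound.

Let $V_\ell=\E\widehat V^r_\ell$. Note that $h_\ell^\beta\le h_0^\beta=\tau(h_0)\le\tau(h_{\ell'})$ for all $\ell,\ell'$, and that $h_0^\beta\le\eta$. By (\ref{basic}), for $\ell\ge1$,
\begin{equation}\label{sizes}
\|V_0\|+\ms{\widehat V_0^r}\le C\eta,\qquad
\|V_\ell\|\le Ch_\ell^\beta\omega_{h_\ell},\qquad
\ms{\widehat V^r_\ell}\le C\tau(h_\ell)\omega_{h_\ell}.
\end{equation}
We have $\sum_\ell V_\ell=D\bar f_{h_*}-G$. Since $\|Df\|\ge1$, the segment between $G$ and $D\bar f_{h_*}$ stays in $\{\|x\|\ge1/2\}$. Taylor's formula, together with (\ref{kernel}), (\ref{om}) and (\ref{basic}), gives
\[
\Big\|M_Q-\cT_0-\sum_{j=1}^J\sum_{\ell_1,\dots,\ell_j}\cT_j(V_{\ell_1},\dots,V_{\ell_j})\Big\|
\le C(h_*^\alpha\log N+\eta^{J+1})\le CN^{-1/2}.
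\]
It remains to compare this expansion with the estimator, term by term.

\emph{Step 3: terms with $j\ge2$.} The form $\cT_j$ is symmetric. We may therefore order its arguments so that $\ell_1\ge\dots\ge\ell_j$, with distinct arguments still using distinct subsamples. Let $i$ be the number of nonzero indices.

A discarded term has $i\ge2$. By (\ref{sizes}) and (\ref{om}), its norm is at most $C(1+\ell_1-\ell_2)\mathsf b$. The error of a kept term is
\begin{equation}\label{tele}
\sum_{r=1}^j\cT_j\big(V_{\ell_1},\dots,V_{\ell_{r-1}},\ \widehat V^r_{\ell_r}-V_{\ell_r},\ \widehat V^{r+1}_{\ell_{r+1}},\dots,\widehat V^j_{\ell_j}\big).
\end{equation}
The centered argument is $D\zeta_{h_0}$ or $D\zeta_{h_{\ell_r}}-D\zeta_{2h_{\ell_r}}$. Apply (\ref{gain}), with $W$ formed from $\mu_Qk^{(j)}(G)$ and the other arguments. By independence, $\ms W$ is at most $C$ times the product of their mean square norms.

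Suppose first that $i\ge2$. For $r=1$, (\ref{sizes}) gives $\ms W\le CN^{1/2}\mathsf v\,\omega_{h_{\ell_2}}$. For $r\ge2$, the map $W$ contains $V_{\ell_1}$, and $h_{\ell_1}^\beta\le\min\{1,\tau(h_{\ell_r})\}$. Hence $\ms W\le CN^{1/2}\mathsf v\,\omega_{h_{\ell_1}}$, where $h_{\ell_1}\le h_{\ell_r}$. So (\ref{tele}) has mean square norm at most $C(1+\ell_1-\ell_2)\mathsf v$.

By the selection rule, each term with $i\ge2$ thus contributes at most $C(1+\ell_1-\ell_2)\min(\mathsf b,\mathsf v)$, whether it is kept or not. Each sorted index vector occurs at most $J!$ times. By Lemma \ref{l3}, the total is at most $CN^{-\rho}$.

If $i\le1$, every noncentered argument in (\ref{tele}) has mean square norm at most $C\eta$, and there is at least one such argument. By (\ref{gain}) with $h'=1$, the error is at most $C\eta N^{-1/2}\log N$. There are $O(\log N)$ such terms, so their total is at most $CN^{-1/2}$.

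\emph{Step 4: the linear terms.} Their errors add up to $\cT_1(D\zeta_{h_*})$. By (\ref{gain}), replacing $k'(G)$ by $k'(Df)$ costs at most $C\eta N^{-1/2}\log N$. For the rest we use cancellation across the diagonal.

Let $W_0=1_Q\,\mu_Q\,k'(Df)$, which is deterministic and bounded. For $\delta>0$,
\[
\iint_{|s-t|>\delta}W_0\,D\zeta_{h_*}=\int\Psi_\delta\,\zeta_{h_*}=\int_S(\Psi_\delta*\phi_{h_*})\,\zeta,
\]
where
\[
\Psi_\delta(s)=\int_{|s-t|>\delta}\frac{W_0(s,t)+W_0(t,s)}{\langle s-t\rangle}\,dt .
\]
Let $s$ be at distance $d>0$ from $\mathbb Z$, and consider the range $|t-s|<d$. There the numerator vanishes unless $I=I'$ and $s\in I$. In that case $Df(s,t)=\int_0^1f'(t+x(s-t))\,dx$, so the numerator is $\beta$-H\"older in $t$. The denominator is odd about $t=s$, and this range therefore contributes at most $C$. The remaining range contributes at most $C\{1+\log(1/d)\}$.

As $\Psi_\delta$ is supported in $I\cup I'$, its $L^2$ norm is bounded uniformly in $\delta$. Convolution does not increase this norm. By (\ref{wn}) and Fatou's lemma, $\ms{\iint W_0D\zeta_{h_*}}\le CN^{-1/2}$. Since $\rho\le1/2$, the proof is complete.
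\end{proof}

\subsection{Proof of Theorem \ref{t2}}

The error is at most 3, so assume that $n$ is large. By Lemma \ref{l2}, the event $\|\widehat P-P_M\|>1/2$ contributes at most $C\sqrt{p/n}$. Condition on a first subsample outside this event.

Then $\operatorname{rank}\widehat P=\operatorname{rank}M\le L$, and $\|x\|/2\le\|\widehat Px\|\le\|x\|$ for $x\in\mathrm{col}(M)$. So $(\widehat PX,Y)$ satisfies Conditions (1) and (3) with $2L$ in place of $L$. Let $M^\dagger$ be the Kendall's tau matrix of its curve. By (\ref{kernel}), $\|M^\dagger-M\|\le\|\widehat P-P_M\|$. By Lemma \ref{l4} and $\pi_Q\le Cw\bar w$,
\[
\E\big(\|\widetilde M-M^\dagger\|\ \big|\ \widehat P\big)\le C\sum_Qw\bar w\,(n_0w\bar w^2)^{-\rho}
\le Cn^{-\rho}\sum_{a,b\in\mathbb Z}e^{-\max(|a|,|b|)/2}\le Cn^{-\rho}.
\]
The second inequality uses $\rho\le1/2$. Taking expectations and applying Lemma \ref{l2} again proves the theorem. \qed

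\subsection{Proof of Theorem \ref{t3}}

We use the laws of Section \ref{normal}, starting from Model (A2). Write $\Delta q(u,v)=\{q(u)-q(v)\}/(u-v)$. The standard testing inequalities used below are in Tsybakov (2009, Chapter 2).

\emph{Step 1: the term $\sqrt{p/n}$.} Put $\delta=c\min(1,\sqrt{p/n})$ with $c$ small. The laws $P_{q_0}$ and $P_{(1-\delta)q_0}$ have Kullback--Leibler divergence at most $C\delta^2$. Their entries $M_{22}=\iint(\Delta q)^2/\{1+(\Delta q)^2\}$ differ by at least a constant times $\delta$. Le Cam's two-point inequality gives the lower bound $c\min(1,\sqrt{p/n})$ for bounded $p$.

For large $p$, choose $e^{cp}$ unit vectors $z\perp e_1,e_2$ at mutual distance at least $1/2$. Put $v=\sqrt{1-\delta^2}\,e_2+\delta z$, and replace $\sin x_2$ by $\sin v^\top x$ in $P_{q_0}$. These laws are rotations of $P_{q_0}$, so they belong to $\mathcal G_p$. Their pairwise divergences are at most $C\|v-v'\|^2\le C\delta^2$. The compression of $M$ to $e_1^\perp$ is a fixed positive multiple of $vv^\top$, so the targets are $c\delta$-separated. Fano's inequality gives the same lower bound.

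This proves the theorem if $\rho=1/2$ or $n$ is bounded. Otherwise fix $j\ge2$ with $\rho=\rho_j<1/2$. The last inequality is equivalent to $j\beta<1/2$. We show that the risk is at least $cn^{-\rho_j}$ for large $n$.

\emph{Step 2: a bump function.} There is a smooth $\psi$, supported in $(0,1)$, with
\[
\int\psi=0,\qquad c_\psi:=\iint_{\R^2}(\Delta\psi)^j>0 .
\]
Indeed, mollify $\psi_0(u)=\operatorname{sgn}(u-1/2)\,(1/4-|u-1/2|)_+$. Since $\psi_0(u)+u$ is nondecreasing, each mollification satisfies $\Delta\psi\ge-\min(1,|u-v|^{-1})$. Also $\Delta\psi=0$ unless $u$ or $v$ is in $(0,1)$. The negative part of $(\Delta\psi)^j$ thus has a uniformly bounded integral. The positive part has a finite integral, which tends to infinity as the mollifier shrinks. This follows from Fatou's lemma, because $\psi_0$ has an upward jump and $j\ge2$.

\emph{Step 3: two priors.} Let $1/h=\lceil n^{1/(2\alpha+1-1/j)}\rceil$, and put
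\[
q_\theta=q_0+\sum_{r=0}^{1/h-1}\theta_r\psi_r^h,\qquad \psi_r^h(u)=\gamma h^\alpha\psi(u/h-r),\qquad \theta_r\in[0,1].
\]
For a small constant $\gamma=\gamma(\alpha)$, all the laws $P_{q_\theta}$ belong to $\mathcal G_p(\alpha,L_0)$.

Let $\nu_0$ and $\nu_1$ be the laws of $\mathrm{Bin}(j,1/2)/j$, given that the binomial variable is even and odd, respectively. The sum $\sum_s(-1)^s\binom jss^d$ vanishes for $d<j$ but not for $d=j$. So $\nu_0$ and $\nu_1$ have equal moments of order below $j$, and their $j$th moments differ by some $d_j\ne0$. Under the two priors, the $\theta_r$ are independent with common law $\nu_0$ or $\nu_1$.

\emph{Step 4: the priors separate the target.} Let $\kappa(z)=1/(1+\mathrm iz)$ and
\[
\Phi(\theta)=M_{11}-\mathrm iM_{12}=\iint_{[0,1]^2}\kappa(\Delta q_\theta).
\]
Expand $\kappa$ to order $j$ around $\Delta q_0=(u+v)/2$. Since $|\Delta q_\theta-\Delta q_0|\le Ch^\beta\min(1,h/|u-v|)$, the integrated remainder is $O(h^{1+(j+1)\beta})$. Every monomial in $\theta$ of degree at most $j$, other than the $\theta_r^j$, has the same mean under both priors. The two prior means of $\Phi$ therefore differ by
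\[
\frac{d_j}{j!}\sum_r\iint_{[0,1]^2}\kappa^{(j)}\Big(\frac{u+v}2\Big)(\Delta\psi_r^h)^j\,du\,dv+O(h^{1+(j+1)\beta}).
\]
Substitute $u=h(r+x)$ and $v=h(r+y)$. The sum over $r$ becomes
\[
\gamma^jh^{1+j\beta}\iint_{\R^2}\{\Delta\psi(x,y)\}^j\ h\sum_r\kappa^{(j)}\Big(hr+h\frac{x+y}2\Big)1\{u,v\in[0,1]\}\,dx\,dy .
\]
The inner Riemann sum is bounded and converges pointwise to $\kappa^{(j-1)}(1)-\kappa^{(j-1)}(0)$. This number is nonzero, because $|\kappa^{(j-1)}(z)|=(j-1)!\,(1+z^2)^{-j/2}$. By dominated convergence and $c_\psi>0$, the prior means differ in modulus by at least $ch^{1+j\beta}$ for large $n$.

Changing one $\theta_r$ changes $\Phi$ by at most $\iint_{[0,1]^2}|\Delta\psi_r^h|\le Ch^{2+\beta}\log(1/h)$. By the Efron--Stein inequality, the standard deviation of $\Phi$ under either prior is at most $Ch^{3/2+\beta}\log(1/h)$. As $j\beta<1/2$, this is $o(h^{1+j\beta})$.

\emph{Step 5: the mixtures are close.} Label each observation by the bin $[rh,(r+1)h)$ that contains its response. The law of the labels does not depend on $\theta$. Given the labels, different bins are independent under both mixtures.

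In bin $r$, one observation has likelihood ratio $1+\theta_rg_r(X,Y)$ with respect to $P_{q_0}$. By (\ref{dens}), $g_r$ has mean zero under $P_{q_0}$ given the bin, and its second moment is at most $\lambda=C\gamma^2h^{2\alpha}$. Suppose that the bin holds $n_r$ observations, and let $\mathcal L_0,\mathcal L_1$ be their two mixture likelihood ratios. Since $\nu_0$ has an atom of mass $2^{1-j}$ at zero, $\mathcal L_0\ge2^{1-j}$.

Expand the products of likelihood ratios. Terms indexed by distinct subsets of observations are orthogonal, and those of degree below $j$ cancel in $\mathcal L_1-\mathcal L_0$. The squared Hellinger distance in this bin is thus at most
\[
\E_{q_0}\frac{(\mathcal L_1-\mathcal L_0)^2}{\mathcal L_0}\le2^{j-1}\sum_{d\ge j}\binom{n_r}d\lambda^d .
\]
Squared Hellinger distance is subadditive over products. Also $\E\binom{n_r}d\le(nh)^d/d!$, and our choice of $h$ gives $nh\lambda\le C\gamma^2h^{1/j}$. After averaging over the labels, the squared Hellinger distance between the full mixtures is at most
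\[
2^{j-1}h^{-1}\sum_{d\ge j}\frac{(nh\lambda)^d}{d!}\le C\gamma^{2j}.
\]
For small $\gamma$, their total variation distance is at most $1/2$.

Given any estimator of $M$, decide between the priors by the prior mean of $\Phi$ nearest to $\widehat M_{11}-\mathrm i\widehat M_{12}$. The two error probabilities sum to at least $1/2$. By Step 4 and Chebyshev's inequality, apart from an event of prior probability $o(1)$, an error implies $\|\widehat M-M\|\ge ch^{1+j\beta}$. Since $h^{1+j\beta}\asymp n^{-\rho_j}$, the theorem follows. \qed

\subsection{Proof of Corollary \ref{c1}}

Parts (a) and (b) follow from Theorems \ref{t2} and \ref{t3} and two facts: $\rho>1/3$, and for $j\ge2$ we have $\rho_j<1/2$ exactly when $\beta<1/(2j)$. For (c), cross-multiplication shows that $\rho_j\le\rho_{j+1}$ if and only if $2j(j+1)\beta^2+(3j^2+j-1)\beta\ge1$. The left side is strictly increasing in both $j$ and $\beta$, which gives the claim. \qed

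\end{document}
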